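\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{alg}[definition]{Algorithm}

\numberwithin{equation}{section}

\newcommand{\cl}{\operatorname{cl}}
\newcommand{\interior}{\operatorname{int}}
\newcommand{\relint}{\operatorname{relint}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\vertices}{\operatorname{vert}}
\newcommand{\trans}[1]{#1^{\mathsf{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}

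\begin{document}
\title{An elementary correctness proof for the approximation of unbounded convex projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kov\'a\v{c}ov\'a and Rudloff gave an algorithm that approximates a linear image of a convex set, bounded or not, by a polyhedron. They proved that it returns a finite $(\epsilon,\delta)$-solution whenever it terminates successfully. We give a short, self-contained proof of this theorem that uses no duality theorem, no Slater point and no conjugate function. The cuts are justified by rescaling the residual of a Euclidean projection, and the accuracy of the recession cone is read off from one chain of inclusions. The proof also needs weaker assumptions. The feasible set may have empty interior, and if its image is closed, the algorithm may be started from a boundary point.
\end{abstract}

\section{Introduction}

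This note is about convex projection, the task of approximating the image of a convex set under a linear map by polyhedra. If the image is unbounded, there may be no polyhedron at finite Hausdorff distance from it. One then works with two tolerances, $\epsilon$ for points and $\delta$ for recession directions.

Projection problems were related to multi-objective optimization in~\cite{LW16} for polyhedra and in~\cite{KR22} for convex sets. This connects them to the outer approximation methods for bounded convex vector optimization problems, such as~\cite{LRU14,AUU22,DLSW22}. Approximations with two tolerances were introduced in~\cite{D22} for convex sets and in~\cite{WURKH23} for vector optimization, and~\cite{DL22} approximates recession cones of spectrahedral shadows. Building on~\cite{WURKH23}, Kov\'a\v{c}ov\'a and Rudloff~\cite{KR23} designed an algorithm for general convex projections. Their main result, \cite[Theorem~6.7]{KR23}, states that a successful run yields a finite $(\epsilon,\delta)$-solution.

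The proof in~\cite{KR23}, which is the only one known to us, has two main parts. The first shows that the cuts made by the algorithm remove no point of the image. It applies Slater's strong duality theorem to two different scalarizations and uses the conjugate of the norm. Lagrangian duality is also the usual route in related work, see~\cite[Section~4]{AUU22}, \cite[Section~4]{WURKH23} and, recently, \cite[Proposition~2]{A26}. The second part is a separate theorem on the recession cone, which sets bounded problems aside and then estimates a Hausdorff distance once for each of two stopping rules.

Our aim is to simplify both parts. For the first, observe that the algorithm itself supplies an optimal dual solution. Its existence need not be proved, and its value can be bounded by comparing it with any dual feasible vector. For both scalarizations, a multiple of the residual of a Euclidean projection is a suitable competitor. For the second part, both stopping rules place the outer directions in the same convex set, so that one inclusion replaces the two estimates. What remains are two short lemmas and the proof of Theorem~\ref{thm_main}. The algorithm and the theorem are due to~\cite{KR23} and the tools are classical. Our contribution is the shorter route and the weaker assumptions it allows.

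\section{Preliminaries}

Our notation is that of~\cite{KR23}. We write $\Vert\cdot\Vert$ for the $\ell_1$ norm, $B_\epsilon$ for its closed ball of radius $\epsilon$ centered at $0$, and $\Vert\cdot\Vert_2$ for the Euclidean norm. Unit vectors, the diameter $\diam$ and the Hausdorff distance $d_H$ refer to the $\ell_1$ norm. About $d_H$ we only use that $X\subseteq Y\subseteq X+B_\delta$ implies $d_H(X,Y)\le\delta$. The convex hull and the convex conic hull are $\conv$ and $\cone$, and we set $\cone\emptyset=\{0\}$ and $\diam\emptyset=0$. The \textit{recession cone} $C_\infty$ of a set $C$ consists of all $r$ such that $y+sr\in C$ for all $y\in C$ and $s\ge0$.

By the Minkowski--Weyl theorem \cite[Theorem~19.1]{R70}, a non-empty polyhedron $P$ equals $\conv V+\cone D$ for some finite sets $V$ and $D$. We fix such a representation without redundant elements and write $\vertices P:=V$, so that
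\[
P=\conv(\vertices P)+P_\infty .
\]
If $P$ contains no line, then $\vertices P$ is its set of vertices. Otherwise any choice of the representation is allowed.

The following two facts are classical, compare~\cite[Section~4.2.3]{BV04} and~\cite[Section~8]{R70}. We include their proofs.

\begin{lemma}\label{lemma_basic}
Let $C\subseteq\R^a$ be non-empty, closed and convex.
\begin{enumerate}
\item If $p+z$ is a point of $C$ nearest to $p\in\R^a$ in the Euclidean norm, then
\begin{align}\label{eq_proj}
\trans{z}(y-p)\ge\Vert z\Vert_2^2\quad\text{for all } y\in C.
\end{align}
\item If $y^k\in C$, $t_k\to\infty$ and $y^k/t_k\to r$, then $r\in C_\infty$. In particular, $C_\infty$ contains the recession cone of each non-empty subset of $C$, and it contains a unit vector if $C$ is unbounded.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Convexity gives $\Vert z+s(y-p-z)\Vert_2^2\ge\Vert z\Vert_2^2$ for $s\in(0,1]$. Expand, divide by $2s$ and let $s\downarrow0$.

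2. For $y\in C$ and $s\ge0$, the points $(1-s/t_k)y+(s/t_k)y^k$ lie in $C$ for large $k$ and tend to $y+sr$. For a recession direction $r$ of a subset, take $y^k=y^0+kr$ with $y^0$ in that subset and $t_k=k$. For unbounded $C$, take $t_k=\Vert y^k\Vert\to\infty$ and pass to a subsequence along which $y^k/t_k$ converges.
\end{proof}

\section{Problem formulation and solution concept}

Given a convex set $\X\subseteq\R^n$ and a matrix $A\in\R^{a\times n}$, the task is to
\begin{align}\label{CP}\tag{P}
\text{compute } A[\X]=\{Ax \;:\; x\in\X\}.
\end{align}
The set to be approximated is the closure $\cA:=\cl A[\X]$, and the approximation is understood as in~\cite[Definition~3.6]{KR23}.

\begin{definition}\label{def_sol}
Let $\bar X\subseteq\X$ be finite and non-empty and let $\cY\subseteq\R^a$ be finite. Then $(\bar X,\cY)$ is a \textbf{finite $(\epsilon,\delta)$-solution} of~\eqref{CP} if
\begin{enumerate}
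\item $d_H(\cA_\infty\cap B_1,\cone\cY\cap B_1)\le\delta$,
\item $\cA_\infty\subseteq\cone\cY$,
\item $\cA\subseteq\conv A[\bar X]+\cone\cY+B_\epsilon$.
\end{enumerate}
\end{definition}

The algorithm receives a point $v$ as an input. Apart from the convexity of $\X$, we assume only the following.

\begin{assumption}\label{Ass}
The point $v\in A[\X]$ satisfies $v+s(y-v)\in A[\X]$ for all $y\in\cA$ and $s\in[0,1)$.
\end{assumption}

In~\cite{KR23} it is assumed that $\interior\X\neq\emptyset$ and $v\in\relint A[\X]$. This implies Assumption~\ref{Ass} by the line segment principle \cite[Theorem~6.1]{R70}: if $C$ is convex, $v\in\relint C$ and $y\in\cl C$, then $v+s(y-v)\in\relint C$ for $s\in[0,1)$. If $A[\X]$ is closed, then Assumption~\ref{Ass} holds for every $v\in A[\X]$ by convexity.

\section{Scalarizations of~(\ref{CP})}

The algorithm obtains its cuts from three scalar problems. Let $w,d\in\R^a\setminus\{0\}$ and $p\in\R^a$. The \textbf{weighted sum scalarization} is
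\begin{align}\label{P1}\tag{$P_1(w)$}
\min_{x\in\X}\ \trans{w}Ax .
\end{align}
The \textbf{Pascoletti--Serafini scalarization} and its dual are
\begin{align}
\label{P2}\tag{$P_2(v,d)$}
&\max_{x\in\X,\ \alpha\in\R}\ \alpha &&\text{s.t.}\quad Ax=v+\alpha d,\\
\label{D2}\tag{$D_2(v,d)$}
&\min_{\lambda\in\R^a}\ \sup_{y\in\cA}\ \trans{\lambda}(y-v) &&\text{s.t.}\quad \trans{\lambda}d=1.
\end{align}
The \textbf{norm minimization scalarization} and its dual are
\begin{align}
\label{P3}\tag{$P_3(p)$}
&\min_{x\in\X,\ z\in\R^a}\ \Vert z\Vert_2 &&\text{s.t.}\quad Ax=p+z,\\
\label{D3}\tag{$D_3(p)$}
&\max_{\lambda\in\R^a}\ \inf_{y\in\cA}\ \trans{\lambda}(y-p) &&\text{s.t.}\quad \Vert\lambda\Vert_2\le1.
\end{align}
In~\cite{KR23} the inner supremum and infimum range over $A[\X]$, which gives the same values by continuity. The word ``dual'' is only a name here, as we assume no relation between the two problems of a pair.

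\begin{lemma}\label{lemma_cuts}
Under Assumption~\ref{Ass}, each of the following sets contains $\cA$ and is different from $\R^a$.
\begin{enumerate}
\item $H_1=\{y:\trans{w}y\ge\trans{w}Ax\}$, where $x$ is optimal for~\eqref{P1}.
\item $H_2=\{y:\trans{\lambda}y\le\trans{\lambda}Ax\}$, where $(x,\alpha)$ and $\lambda$ are optimal for~\eqref{P2} and~\eqref{D2}.
\item $H_3=\{y:\trans{\lambda}y\ge\trans{\lambda}Ax\}$, where $(x,z)$ and $\lambda$ are optimal for~\eqref{P3} and~\eqref{D3}, and $z\ne0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Throughout, $y$ ranges over $\cA$.

1. This restates the optimality of $x$, and $w\neq0$.

2. We have $\lambda\ne0$ since $\trans{\lambda}d=1$, and $\alpha\ge0$ since $v\in A[\X]$. Let $t>\alpha$. The point $p=v+td$ is not in $\cA$, as otherwise Assumption~\ref{Ass} would make every value in $[0,t)$ feasible for~\eqref{P2}. Let $p+z$ be a Euclidean nearest point of $\cA$. Then $z\neq0$, and~\eqref{eq_proj} gives
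\[
\trans{z}(y-v)>t\,\trans{z}d .
\]
The choice $y=v$ shows $\trans{z}d<0$. Hence $z/(\trans{z}d)$ is feasible for~\eqref{D2} with value at most $t$, and optimality of $\lambda$ yields $\trans{\lambda}(y-v)\le t$. Letting $t\downarrow\alpha$, we get $\trans{\lambda}(y-v)\le\alpha=\trans{\lambda}(Ax-v)$.

3. The point $Ax=p+z$ is nearest to $p$ in $A[\X]$, hence also in $\cA$. By~\eqref{eq_proj}, the vector $z/\Vert z\Vert_2$ is feasible for~\eqref{D3} with value at least $\Vert z\Vert_2$. Optimality of $\lambda$ and the Cauchy--Schwarz inequality yield
\[
\trans{\lambda}(y-p)\ge\Vert z\Vert_2\ge\trans{\lambda}z=\trans{\lambda}(Ax-p).
\]
The first inequality also shows $\lambda\ne0$.
\end{proof}

\begin{remark}
Under the assumptions of~\cite{KR23}, the three inclusions are given by Lemmas~4.1, 4.3 and~4.7 there. Separating a point from a convex set by its projection residual is a textbook device. In vector optimization the residual appears as the normal of a cut in~\cite[Corollary~4.8]{AUU22}, where this is deduced from strong duality. We argue in the opposite order. The final Cauchy--Schwarz step is as in~\cite[Proposition~4.7]{AUU22}.
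\end{remark}

\section{Correctness of the algorithm for a general problem~(\ref{CP})}

We now recall \cite[Algorithm~6.5]{KR23}, with its subroutine \cite[Algorithm~6.1]{KR23} written out as Steps~1--4. Three conventions keep the description short.
\begin{itemize}
\item $\cY_{out}$ always stands for $\vertices((\cA_0)_\infty\cap B_1)\setminus\{0\}$, where $\cA_0$ is the current polyhedron. Since $(\cA_0)_\infty\cap B_1$ is a polytope containing $0$,
\begin{align}\label{eq_out}
(\cA_0)_\infty\cap B_1=\conv(\cY_{out}\cup\{0\})\quad\text{and}\quad(\cA_0)_\infty=\cone\cY_{out}.
\end{align}
\item At the end of each pass through a loop, $\cA_0$ is replaced by $\cA_0\cap H$. Here $H$ is the intersection of the sets \emph{collected} in that pass, and $H=\R^a$ if there are none.
\item To \emph{probe} a vector $u\ne0$ means to solve~\eqref{P2} for $d=u/\Vert u\Vert$. If this problem is unbounded, $d$ is added to $\cY_{in}$. If optimal solutions $(x,\alpha)$ and $\lambda$ of~\eqref{P2} and~\eqref{D2} are obtained, $x$ is added to $\bar X$ and $H_2$ is collected.
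\end{itemize}

\begin{alg}\label{alg_main}
The algorithm of Kov\'a\v{c}ov\'a and Rudloff.
\begin{description}
\item[Input] ~\\ Problem~\eqref{CP}, tolerances $\epsilon,\delta>0$ and the point $v$.

\item[Initialization] ~
\begin{enumerate}
\item Start with $\cA_0=\R^a$ and with empty sets $\bar X$, $\cY_{in}$, $\Delta$, $V^\epsilon$.
\item For each $w\in\{\pm e^1,\dots,\pm e^a\}$ such that~\eqref{P1} is bounded, find an optimal solution $x$, add it to $\bar X$ and intersect $\cA_0$ with $H_1$.
\end{enumerate}

\item[Iteration] ~
\begin{enumerate}\addtocounter{enumi}{2}
\item While $\cY_{in}=\emptyset$ and $\diam\cY_{out}>\delta$, probe each element of $\cY_{out}$ and the sum of these elements.
\item While $\cY_{out}\not\subseteq\cY_{in}\cup\Delta$ and $\diam\cY_{out}>\delta$, go through all $d\in\cY_{out}\setminus(\cY_{in}\cup\Delta)$ and take $r\in\cY_{in}$ minimizing $\Vert d-r\Vert$.
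\begin{itemize}
\item If $\Vert d-r\Vert\le\delta$, add $d$ to $\Delta$.
\item Otherwise probe $\beta d+(1-\beta)r$ for some $\beta\in(0,1)$.
\end{itemize}
\item Repeat the following until a pass ends with $H=\R^a$. For each $p\in(\vertices\cA_0)\setminus V^\epsilon$, find optimal solutions $(x,z)$ and $\lambda$ of~\eqref{P3} and~\eqref{D3}, and add $x$ to $\bar X$.
\begin{itemize}
\item If $\Vert z\Vert\le\epsilon$, add $p$ to $V^\epsilon$.
\item Otherwise collect $H_3$.
\end{itemize}
\end{enumerate}

\item[Output] ~\\ The sets $\bar X$, $\cY_{in}$, $\cY_{out}$ and $\cA_0$.
\end{description}
\end{alg}

As in~\cite{KR23} (see Remark~6.8 there), a run \emph{terminates successfully} if the optimal solutions it calls for are found and it stops after finitely many steps. The next theorem is \cite[Theorem~6.7]{KR23} under our weaker assumption.

\begin{theorem}\label{thm_main}
Let Assumption~\ref{Ass} hold. If Algorithm~\ref{alg_main} terminates successfully, then its output $(\bar X,\cY_{out})$ is a finite $(\epsilon,\delta)$-solution of~\eqref{CP}.
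\end{theorem}
\begin{proof}
All variables denote their final values. In addition, let $\cY$ be the value of $\cY_{out}$ on leaving Step~4, and let $R:=\cA_\infty\cap B_1$.

During the run the polyhedron $\cA_0$ only shrinks, and it always contains $\cA$ by Lemma~\ref{lemma_cuts}. Thus Lemma~\ref{lemma_basic}(2) and~\eqref{eq_out} give $\cA_\infty\subseteq\cone\cY_{out}$, which is property~2 of Definition~\ref{def_sol}. They also give the first two inclusions in
\begin{align}\label{eq_chain}
R\ \subseteq\ \cone\cY_{out}\cap B_1\ \subseteq\ \conv(\cY\cup\{0\})\ \subseteq\ R+B_\delta .
\end{align}
Property~1 follows once the third is proved. As $R+B_\delta$ is convex and contains $0$, it suffices to find for each $d\in\cY$ some $r\in R$ with $\Vert d-r\Vert\le\delta$.

If $d\in\cY_{in}\cup\Delta$, then $\Vert d-r\Vert\le\delta$ for a unit vector $r\in\cY_{in}$. Since $v+tr\in\cA$ for arbitrarily large $t$, Lemma~\ref{lemma_basic}(2) gives $r\in R$. Otherwise Step~4 was left because $\diam\cY\le\delta$, so $\conv\cY\subseteq\{d\}+B_\delta$. The set $\cA$ is unbounded, or else Step~2 would have made $\cA_0$ a box and $\cY$ would be empty. By Lemma~\ref{lemma_basic}(2), $R$ contains a unit vector $r$. The first two inclusions in~\eqref{eq_chain} give $r=sy$ with $s\in[0,1]$ and $y\in\conv\cY\subseteq B_1$. This forces $s=1$, so $r\in\conv\cY$ and $\Vert d-r\Vert\le\delta$.

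Finally, Lemma~\ref{lemma_cuts} gives $H_3\ne\R^a$, so nothing was collected in the last pass of Step~5. Hence $\vertices\cA_0\subseteq V^\epsilon\subseteq A[\bar X]+B_\epsilon$ and
\[
\cA\subseteq\cA_0=\conv(\vertices\cA_0)+(\cA_0)_\infty\subseteq\conv A[\bar X]+B_\epsilon+\cone\cY_{out}.
\]
This is property~3, and it shows $\bar X\ne\emptyset$. The sets $\bar X\subseteq\X$ and $\cY_{out}$ are finite by construction.
\end{proof}

\begin{remark}
Checking an approximation only at vertices is standard, see e.g.~\cite{DLSW22,WURKH23}, and the last paragraph of the proof is essentially that of~\cite{KR23}. The idea of using a recession direction in $\conv\cY$ when $\cY$ has small diameter is also from~\cite{KR23}, where the existence of such a direction is stated without proof.
\end{remark}

\begin{remark}
The intermediate result \cite[Theorem~6.4]{KR23} is not used above, but it can be read off. Indeed, $\cY_{in}\subseteq R$ and~\eqref{eq_chain}, together with~\eqref{eq_out} at the end of Step~4, give $\cone\cY_{in}\subseteq\cA_\infty\subseteq\cone\cY$ and $d_H(R,\cone\cY\cap B_1)\le\delta$. If $\cA$ is bounded, then Steps~3 and~4 are skipped and $\cY_{out}=\emptyset$. We then recover the guarantee $\cA\subseteq\conv A[\bar X]+B_\epsilon$ of \cite[Theorem~5.4]{KR23}.
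\end{remark}

\section{Examples}

In \cite[Example~7.2]{KR23} the algorithm is tried on a closed set with a boundary point as input, a case that the theory there does not cover. Theorem~\ref{thm_main} applies to such runs. We illustrate this and then show that Assumption~\ref{Ass} cannot be replaced by $v\in A[\X]$ alone. In both examples $A$ is the identity, $v=0$, $\epsilon,\delta\in(0,1)$ and
\[
\cA=C:=\{y\in\R^2_+ \;:\; y_1-y_2\le1\},\qquad C_\infty=\{y\in\R^2 \;:\; 0\le y_1\le y_2\}.
\]

\begin{example}\label{ex_closed}
Let $\X=C$. In Step~2 only $w=e^1$ and $w=e^2$ give bounded problems. We take $x=0$ for both and obtain $\cA_0=\R^2_+$. Step~3 probes $e^1$, $e^2$ and their sum, and finds $\cY_{in}=\{e^2,(\frac12,\frac12)\}$. For $d=e^1$ the solutions $(x,\alpha)=(e^1,1)$ and $\lambda=(1,-1)$ are optimal. The resulting cut gives $\cA_0=C$ and $\cY_{out}=\cY_{in}$. Step~4 is skipped and Step~5 accepts the vertices $0$ and $e^1$. The output describes $C$ exactly, although $v$ is a boundary point.
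\end{example}

\begin{example}
Let $\X=C\setminus((0,1]\times\{0\})$. This set is convex, contains $v$ and has closure $C$, but Assumption~\ref{Ass} fails for $y=e^1$. Run the algorithm with the same choices as in Example~\ref{ex_closed}. For $d=e^1$ the primal solution is now $(x,\alpha)=(0,0)$, while $\lambda=(1,-1)$ is still dual optimal. The cut becomes $y_1\le y_2$, and the run terminates successfully with $\cA_0=C_\infty$ and $\bar X=\{0\}$. The point $e^1\in\cA$ has distance $1$ from $C_\infty$, so property~3 of Definition~\ref{def_sol} fails.
\end{example}

\section{Conclusions}

The correctness of the algorithm of~\cite{KR23} rests on the two elementary facts in Lemma~\ref{lemma_basic}. The nearest point inequality justifies the cuts, and limits of rescaled points supply the recession directions. The relative interior enters only through the segment property in Assumption~\ref{Ass}, which is why boundary points of a closed image are valid inputs. Like the original theorem, Theorem~\ref{thm_main} concerns runs that terminate. The question of finite termination raised in~\cite{KR23} is not addressed here.

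\end{document}
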